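# Joint Data Compression, Caching and Routing: When Can the Route Be Optimized?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the compression and caching model of Li, Zafari, Towsley, Leung and Swami when every source also chooses a loop-free route to the sink. Since each relay can compress again, a detour can be much faster than a shortest path. We assume that each node's per-bit compression cost is at most a constant times its reception cost, and that the sink has storage if any node does.

With bidirectional links and $1+\varepsilon$ times the energy budget, we attain the optimal latency in fully polynomial time if there are no caches or there is one source. With caches and many sources, we attain an expected $(1-1/e-\varepsilon)$ fraction of the optimal gain in polynomial time for fixed $\varepsilon$. With one-way links, no deterministic polynomial-time algorithm has either guarantee unless FPT = W[1], even for one source, identical nodes and no caches. For identical nodes, any positive storage at the sink restores polynomial time.

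Our main tool is a random path between two vertices of an undirected graph that avoids any given non-separating set of $z$ vertices with probability at least $2^{-7z}$.

## 1 Introduction

Networks that gather data from edge devices can reduce delay by compressing data in transit and by caching it near the point where it is requested. Both operations draw on a limited energy supply. Li et al. [1] formalized this tradeoff on a tree. They minimize latency under an energy budget, and state a $(1-1/e)$ guarantee for the latency saved, which they call the *gain*. They suggest that general networks can be handled easily by making the route a decision variable.

This leads to our question: **which route should compressible data take, and can it be found efficiently?**

Shortest paths do not answer it. In the model of [1], a relay can square the fraction of the data that remains at a bounded energy cost. It therefore pays to visit extra relays before crossing a slow link. The detour must also leave a way to the sink that repeats no node, and this is the source of the difficulty.

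Our contributions are as follows. The algorithms use the two assumptions in the abstract, respect all cache capacities, and spend at most $1+\varepsilon$ times the budget. The extra energy is unavoidable, because feasibility at the exact budget is NP-hard.

- **Bidirectional links.** With no caches or a single source, we attain the optimal latency in time polynomial in the input size and $1/\varepsilon$ (Theorem 4.4). For the full problem and fixed $\varepsilon$, we attain an expected $(1-1/e-\varepsilon)$ fraction of the optimal gain in polynomial time (Theorem 4.5).
- **One-way links.** Let $\Delta$ be the spread of the parameters. Unless FPT = W[1], latency cannot be approximated within $\Delta^{1-\beta}$ in polynomial time for any $\beta>0$. This holds for one source, identical nodes, no caches and any constant multiple of the budget (Theorem 3.4). The factor $1-1/e$ for the gain is also unattainable (Corollary 3.5).
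- **Limits of this hardness.** For fixed $\varepsilon$, both guarantees hold on every directed network with $N$ nodes if the running time is multiplied by $N^{O(\log\log\Delta)}$. For identical nodes, any positive storage at the sink removes this factor. Thus caching, which [1] identifies as the cause of hardness on trees, can remove the hardness of routing.
- **Avoiding an unknown set.** We prove the random path result stated in the abstract (Theorem 4.2). It fails in directed graphs already for $z=2$, and the counterexample is the gadget behind our hardness proof.

Section 2 reviews earlier work. Section 3 gives the model and the lower bounds, and Section 4 the algorithms. Section 5 evaluates an example, and Section 6 concludes.

## 2 Related Work

Tunable compression on data-gathering trees was studied by Yu et al. [2] and Nazemi et al. [3]. Zafari et al. [4] added caching and a quality constraint, with fixed routes. Ioannidis and Yeh [5] obtained a $(1-1/e)$ guarantee for joint caching and routing without compression.

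The closest work is [1]. We use its cost model but none of its results. The difference is that the route is a variable that ranges over all simple paths. We know of no earlier approximation guarantee or approximation lower bound for this problem.

The graph problem underneath asks for two disjoint paths, one of length at most $\ell$ and one unrestricted. Cai and Ye [6] solved the undirected edge-disjoint version in time $2^{O(\ell^2)}N^{O(1)}$, and asked about the vertex-disjoint version in their Problem 2. Theorem 4.2 solves the latter in time $2^{O(\ell)}N^{O(1)}$. We need this single-exponential bound because our $\ell$ can be logarithmic in the input size.

For directed graphs, Martens and Trautner [7] proved that finding two vertex-disjoint paths, one of prescribed length, is W[1]-hard. Our Lemma 3.3 is a self-contained variant of their result for the prefix of a single path. Two-rail gadgets like ours go back to Slivkins [8].

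The proof of Theorem 4.2 combines random separation [9], Kosinas's analysis of a depth-first tree under vertex deletions [10], chain decompositions [11], and cycle space sampling [12]. Our rounding adapts the configuration LP method of Fleischer et al. [13].

## 3 Model

The network is a directed graph on a set $V$ of $N$ nodes, with a sink $s$ and $K$ sources other than $s$. Source $k$ generates $y_k>0$ bits, which are requested $R_k\ge1$ times. Node $v$ has storage $S_v\ge0$, and link $(u,v)$ has per-bit latency $l_{uv}>0$. All numbers are rational, and $|I|$ is the input length in binary. Logarithms are to base 2.

### 3.1 Compression and Caching Costs

Node $v$ has per-bit reception, transmission and compression costs $r_v>0$, $t_v\ge0$ and $c_v>0$. If it receives $x$ bits and sends $x'\le x$ bits, it spends

$$\varphi_v(x,x')=r_vx+t_vx'+c_v\left(\frac{x^2}{x'}-x\right).$$

This is the cost in [1] at reduction rate $\delta=x'/x$.

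A *plan* $\pi$ for source $k$ consists of:

- a *route*, that is, a simple path $v_0=k,v_1,\dots,v_h=s$;
- volumes $y_k=x_{-1}\ge x_0\ge\dots\ge x_h>0$, where $x_i$ is the volume leaving $v_i$;
- optionally, one node $v_j$ with $S_{v_j}>0$, which caches $x_j$ bits.

Its energy is

$$E(\pi)=R_k\sum_{i=0}^h\varphi_{v_i}(x_{i-1},x_i)+\gamma_kx_j, \tag{1}$$

where the last term is absent for an uncached plan. The per-bit caching cost $\gamma_k\ge0$ is arbitrary. The choice $\gamma_k=w_{ca}T+(R_k-1)t_k$ gives the energy constraint of [1].

We assume the following throughout.

- **(A1)** There is a constant $\kappa\ge1$ with $c_v\le\kappa r_v$ for every $v$.
- **(A2)** Either $S_s>0$, or $S_v=0$ for every $v$.

Implied constants, including the degrees of polynomials, may depend on $\kappa$. Costs at different nodes may differ arbitrarily. The homogeneous experiments in [1] satisfy both assumptions with $\kappa=1.6$.

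The next lemma shows that a little extra energy makes volumes decay doubly exponentially, and that nothing faster is possible.

**Lemma 3.1.** *Let $\eta\in(0,1]$ and $\alpha_i=(1+\eta)^{-(1+1/\kappa)^i}$ for $i\ge0$. For every plan:*

1. *Multiplying each $x_i$, $i\ge0$, by $\alpha_i$ gives a plan with at most $1+\kappa\eta$ times the energy.*
2. *Rounding each $x_i$ down to the grid $\{y_k(1+\eta)^{-m}:m=0,1,\dots\}$ gives a plan with at most $1+\kappa\eta$ times the energy.*
3. *If the terms of (1) for $v_0,\dots,v_i$ sum to at most $U$, then $x_i\ge y_kM^{-2^{i+1}}$, where $M=\max\{2,\kappa U/(R_ky_kc_{\min})\}$.*

*Proof.* We omit the node index. By (A1),

$$c\,x^2/x'\le\kappa\,\varphi(x,x'). \tag{2}$$

Under the hypothesis of part 3, this gives $x_j/y_k\ge(x_{j-1}/y_k)^2/M$ for $j\le i$. Part 3 follows by induction.

Next let $0<\alpha\le1$ and $1/(1+\eta)\le\beta\le1$, with $\beta x'\le\alpha x$. By (2),

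$$\varphi(\alpha x,\beta x')\le rx+tx'+cx\Big(\frac{x}{\beta x'}-1\Big)\le(1+\kappa\eta)\,\varphi(x,x'). \tag{3}$$

Rounding preserves the order of the volumes and does not increase the caching term. So (3) proves part 2.

Finally, put $\theta=1/\kappa$ and write

$$\varphi(x,x')=(r-\theta c)x+tx'+c\big(x^2/x'-(1-\theta)x\big).$$

Replace $(x,x')$ by $(\alpha x,\alpha^{1+\theta}x')$. The first two terms do not increase. The third changes by

$$c\big[(1-\theta)(1-\alpha)x-(1-\alpha^{1-\theta})\,x^2/x'\big].$$

This is at most zero, since $x^2/x'\ge x$ and $1-\alpha^{1-\theta}\ge(1-\theta)(1-\alpha)$ by concavity. As $\alpha_i=\alpha_{i-1}^{1+\theta}$, the scaling in part 1 increases the cost at no node after $v_0$. At $v_0$, apply (3) with $\alpha=1$. ∎

### 3.2 Latency Performance

A request travels only as far as the cached copy. The latency of a plan is therefore

$$L(\pi)=R_k\sum_{i=j}^{h-1}l_{v_iv_{i+1}}x_i, \tag{4}$$

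with $j=0$ for an uncached plan.

### 3.3 Optimization

A *solution* chooses one plan per source. It is feasible if its total energy is at most $W$ and every node $v$ stores at most $S_v$ bits. Let $L^*$ be the least total latency of a feasible solution. Such minima are attained, because Lemma 3.1(3) confines the volumes to a compact set.

Fix a least-energy plan for each source $k$, which we may take to be uncached. Let $L_k^u$ be the latency of its route without compression or caching. A solution of total latency $L$ has *gain*

$$\Gamma=\sum_kL_k^u-L,$$

and $\Gamma^*$ denotes the optimal gain. On a tree, this is the gain of [1].

The *spread* $\Delta$ is the least number that is at least 4 and bounds the following ratios:

- $l_{\max}/l_{\min}$ and $\max_v(r_v+t_v+c_v)/r_{\min}$;
- if $S_s>0$, also $\sum_ky_k/S_s$ and $\max_k\gamma_k/(R_kr_{\min})$.

Note that $\log\Delta=O(|I|)$. Nodes are *identical* if they share the same $(r,t,c)$. Links are *bidirectional* if every link has a reverse link, possibly of different latency.

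### 3.4 Complexity Analysis

#### 3.4.1 Exact Budgets

**Theorem 3.2.** *Deciding feasibility is NP-hard, even with one source, bidirectional links, no storage and $\kappa=1$.*

*Proof.* We reduce from the Hamiltonian path problem between given vertices $k$ and $u$ of an undirected graph with $n$ vertices. Give every vertex costs $(r,t,c)=(1,0,1)$, so that $\varphi(x,x')=x^2/x'$. Attach to $u$ a sink with costs $(8,0,1)$, and let $y_k=R_k=1$.

Let $p_m$ be the least energy per bit on a route with $m$ nodes before the sink. Then $p_0=8$ and

$$p_{m+1}=\min_{0<\delta\le1}(1/\delta+p_m\delta)=2\sqrt{p_m}.$$

So $p_m=4\cdot2^{2^{-m}}$, which decreases in $m$. Set $W=4(1+2^{-n})$. Since $2^x\le1+x<4^x$ on $(0,1]$, we have $p_n\le W<p_{n-1}$. Hence exactly the Hamiltonian routes are feasible. ∎

#### 3.4.2 One-Way Links

A binary constraint satisfaction problem (CSP) has variables with domain $\{1,\dots,n\}$ and $m$ constraints. Each constraint lists the allowed pairs of values for two variables. We assume that $n\ge2$ and that every variable occurs in a constraint. The problem is W[1]-hard with parameter $m$, since finding a clique on $p$ vertices is a special case with $m=\binom p2$.

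**Lemma 3.3.** *A binary CSP determines an integer $D$ with $8m\le D\le11m$ such that, for any $F>D$, one can construct in time polynomial in $m,n,F$ a directed network with one source and with links labeled fast or slow, for which:*

1. *if the CSP is satisfiable, some route starts with $F$ fast links;*
2. *if some route starts with $D$ fast links, the CSP is satisfiable.*

*Proof.* **Slow links.** Create gates $g_0,\dots,g_{4m}=s$. Between $g_{i-1}$ and $g_i$ place *ladder* $i$, with two rails $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Write $a_0=g_{i-1}$ and $b_{n+1}=g_i$. For $w=1,\dots,n$, add the slow links

$$a_{w-1}\to a_w,\qquad b_w\to b_{w+1},\qquad a_{w-1}\to b_{w+1}.$$

Call the last of these *rung* $w$. A crossing of the ladder uses exactly one rung $w$, and it avoids $a_x$ and $b_{x'}$ exactly when $x'\le w\le x$. So a crossing that avoids both exists if and only if $x'\le x$.

For each constraint $C$ and each variable $X$ in it, reserve two consecutive ladders. In the first, $X$ owns the $a$-rail and $C$ owns the $b$-rail. In the second, the owners are exchanged.

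**Fast links.** Number the owners, both variables and constraints, from 1 to $P\le3m$. Create hubs $u_0,\dots,u_P$, where $u_0$ is the source. List the rails of owner $j$ by *decreasing* ladder index. Add fast links from $u_{j-1}$ to every vertex of the first rail, and from every vertex of the last rail to $u_j$.

Between consecutive rails in this list, link position $x$ to position $x$ if both ladders concern the same variable. Otherwise the owner is a constraint, and we link the pairs of positions that it allows.

Every fast path from $u_0$ to $u_P$ has $D=8m+P$ links. It visits every hub and one vertex of each rail. In doing so, it selects a value for each variable and an allowed pair for each constraint. Finally, join $u_P$ to $g_0$ by a new fast path with $F-D$ links.

**Correctness.** A satisfying assignment gives a fast path to $g_0$ that occupies equal positions on the two rails of each ladder. It can be continued across all the ladders. This proves part 1.

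Conversely, a route that starts with $D$ fast links reaches $u_P$ and must continue to $g_0$. After that the hubs are unavailable, and all remaining fast links lead to ladders of lower index. So the rest of the route can pass beyond ladder $i$ only through $g_i$, and before doing so it can enter ladder $i$ only through $g_{i-1}$. It therefore crosses every ladder while avoiding the two occupied vertices.

The two ladders of $(C,X)$ give opposite inequalities between the values that $C$ and $X$ selected for $X$. These values are thus equal, and the assignment is satisfying. ∎

**Theorem 3.4.** *Fix costs $(r,t,c)$ and constants $\lambda\ge1$ and $\beta\in(0,1)$. Consider feasible directed instances with one source, identical nodes with these costs, and no storage. Unless FPT = W[1], no deterministic algorithm with running time $f(\Delta)|I|^{O(1)}$, for computable $f$, always finds a plan with*

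$$E\le\lambda W\qquad\text{and}\qquad L\le\Delta^{1-\beta}L^*.$$

*An algorithm with this guarantee and running time $f(\Delta)|I|^{o(\sqrt{\log\log\Delta})}$ would find $p$-vertex cliques in time $f'(p)\,n^{o(p)}$ for some $f'$.*

*Proof.* We may assume that $m$ exceeds any fixed constant. Apply Lemma 3.3 with $F=2D$. Give fast links latency 1 and slow links latency $\Delta=2^{2^{2D}}$. Set $y_k=R_k=1$ and $W=W_0:=2r+t+6c$.

The volumes $x_i=2^{-2^i-i}$ satisfy

$$\sum_{i\ge0}x_i\le1,\qquad \sum_{i\ge0}\frac{x_{i-1}^2}{x_i}\le2+\sum_{i\ge1}2^{2-i}=6.$$

So they meet the budget on every route, and the instance is feasible. Also $\Delta x_i\le2^{-i}$ for $i\ge F$. Hence $L^*\le2$ if the CSP is satisfiable.

Now take a plan of energy at most $\lambda W$ with a slow link among its first $D$ links. By Lemma 3.1(3), for a constant $M$, that link carries a volume of at least

$$M^{-2^D}=M^{-\sqrt{\log\Delta}}=\Delta^{-o(1)}. \tag{5}$$

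The plan's latency is then at least $\Delta^{1-o(1)}>2\Delta^{1-\beta}$.

Consequently, the returned route starts with $D$ fast links if and only if the CSP is satisfiable. Both claims follow, because $\log\log\Delta=2D\le22m$. ∎

Padding with isolated nodes shows that the hardness persists when $\Delta\le N$.

**Corollary 3.5.** *Unless FPT = W[1], neither of the following is possible in deterministic polynomial time on feasible directed instances with one source:*

1. *attaining gain $0.63\,\Gamma^*$ with energy $1.1W$, for identical nodes with costs $(0.01,0.01,1)$ and no storage;*
2. *finding any plan of energy at most $\lambda W$, for a constant $\lambda\ge1$, when there are two kinds of nodes, whatever the storage capacities.*

Note that $0.63<1-1/e$.

*Proof.* In both parts, keep $\Delta=2^{2^{2D}}$.

For part 1, let $W=1.5$ and add a link from the source to the sink with latency $\sqrt\Delta$. With identical nodes this is the least-energy route, so $L_k^u=\sqrt\Delta$. Take $\kappa=100$ and $\eta=0.001$ in Lemma 3.1, and choose $F=O(D)$ with $F>D$ and $\alpha_F\le1/\Delta$.

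The volumes $0.9^{i+1}$ cost at most $10(0.019+1/9)<1.31$ on any route. So the volumes $0.9^{i+1}\alpha_i$ cost less than $1.5$. If the CSP is satisfiable, they give latency at most 9, and $\Gamma^*\ge\sqrt\Delta-9$.

A plan on the direct link with energy at most $1.65$ has $1/x_0-1\le1.65$. Its gain is below $0.623\sqrt\Delta$. A plan within this energy that has a slow link among its first $D$ links has negative gain, by (5). So the returned route again decides the CSP.

For part 2, take the instance of Theorem 3.4 with $W=2W_0$. Subdivide each slow link by a node with costs $(\Delta r,\Delta t,\Delta c)$. If the CSP is satisfiable, use the earlier volumes up to $x_F$ and halve the volume at every later node. This costs at most $W_0+2\Delta(r+t+c)x_F\le W$. Otherwise, by (5), a plan of energy at most $\lambda W$ would pay $r\Delta^{1-o(1)}>\lambda W$ for reception at its first new node, which is impossible. ∎

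### 3.5 Scope of the Assumptions

As in [1], links do not congest and data can be compressed without limit. Our algorithms do not cover a lower bound on delivered volume, such as the quality constraint in [4]. Our hardness proofs use the requirement that a route visits no node twice.

## 4 Approximation Algorithm

We first show that only a short prefix of a route needs to be optimized. We then show how to keep a continuation available while optimizing that prefix. This gives a small menu of plans for each source, from which we assemble a solution.

### 4.1 Properties of the Problem Formulation

Let $\eta\le1/(10\kappa)$ be the reciprocal of an integer, and put $\sigma=\eta/(8\Delta)$. Choose

$$H=O\big(\log\log\Delta+\log(1/\eta)\big)$$

with $H\ge1$ and $\alpha_H\le\sigma/2$. Then $2^{O(H)}$ is polynomial in $|I|$ and $1/\eta$.

A *head* for source $k$ is a simple path from $k$ with nonincreasing volumes on the grid of Lemma 3.1(2). There are two kinds.

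- A *short head* is a complete plan with at most $H$ links.
- A *long head* has exactly $H$ links, avoids $s$, is uncached, and satisfies $x_H\le\sigma x_0$. We also require a path from $v_H$ to $s$ that avoids $v_0,\dots,v_{H-1}$.

The energy and latency of a head are given by (1) and (4), summed over its own nodes and links. To *complete* a long head, follow any such path to $s$, halve the volume at every further node, and cache at $s$ if $S_s>0$.

Call a plan *light* if it is uncached or stores at most $\sigma y_k$ bits at the sink. Light plans, one per source, together occupy at most $\eta S_s/8$.

**Lemma 4.1.** *Every completion of a long head is light and has at most $1+\eta$ times the head's energy. Its latency is zero if $S_s>0$, and at most $1+\eta$ times the head's latency otherwise.*

*Proof.* The volumes from $x_H$ onward sum to at most $2x_H\le2\sigma x_0$. Also $\varphi_v(x,x/2)\le\Delta r_{\min}x$. The added energy, including caching, is therefore at most $3\Delta\sigma R_kr_{\min}y_k$. The head spends at least $R_kr_{\min}y_k$ at its first node.

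Without caching, the added latency is at most $2\Delta\sigma R_kl_{\min}x_0$. The head's first link contributes at least $R_kl_{\min}x_0$. Both bounds now follow from $\Delta\sigma=\eta/8$. Lightness follows from $x_H\le\sigma y_k$. ∎

### 4.2 Paths That Avoid an Unknown Set

By Lemma 4.1, only the existence of a continuation matters. The next theorem lets us choose the continuation before we know the head.

**Theorem 4.2.** *Let $w\ne s$ be vertices of a connected undirected graph $G$ with $N$ vertices. One can sample in polynomial time a $w$–$s$ path $Q$ such that*

$$\Pr[Q\cap Z=\emptyset]\ge2^{-7|Z|}$$

*for every vertex set $Z$ that excludes $w$ and $s$ and does not separate them.*

*Given $z$, one can also compute deterministically, in time $2^{O(z)}N^{O(1)}$, a family of $w$–$s$ paths that contains a path avoiding each such $Z$ with $|Z|\le z$.*

*Proof.* The construction has four steps, none of which depends on $Z$. The first three build a subgraph in which each vertex of $Z$ has at most two edges that lie on cycles. The last samples a path in that subgraph. For the analysis, fix $Z$ and let $z=|Z|$.

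**Step 1: thin the back edges.** Let $T$ be a depth-first search tree rooted at $s$. Every other edge is a *back edge*: it joins a vertex to an ancestor, which is its *upper end*. Mark each vertex independently with probability $1/2$. Let $G_1$ consist of $T$ and the back edges whose upper end is unmarked.

Call a component of $T-Z$ *inner* if it contains the parent of a vertex of $Z$. There are at most $z$ inner components. Every other component contains all descendants of its vertices. So any edge between two components has its upper end in an inner component.

Contract these components in $G-Z$ and take a simple path from the component of $w$ to that of $s$. Each of its edges touches an inner component, so it has at most $2z$ edges.

Say that Step 1 succeeds if all of $Z$ is marked and the upper ends of these edges are unmarked. This has probability at least $2^{-3z}$. It ensures that $w$ and $s$ are connected in $G_1-Z$.

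**Step 2: rebuild the tree.** A back edge *covers* the tree edges between its ends. A tree edge covered by no back edge of $G_1$ is a bridge of $G_1$.

Order the back edges of $G_1$ by nondecreasing depth of the upper end. Assign each vertex whose parent edge is covered to the first back edge that covers it.

Consider a back edge $ab$ with upper end $a$. If an earlier back edge covers an edge of the tree path from $b$ to $a$, its upper end is $a$ or an ancestor of $a$. It then covers all higher edges of that path too. So the vertices assigned to $ab$, if any, form an initial segment $b_0=b,b_1,\dots,b_j$ of this path.

Make $a$ the new parent of $b_0$, and make $b_{i-1}$ the new parent of $b_i$ for $1\le i\le j$. Unassigned vertices keep their parents. From any $v\ne s$, the new parent pointers lead to a proper $T$-ancestor of $v$, and hence eventually to $s$. They therefore define a spanning tree $T_1$ of $G_1$.

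No marked vertex is an upper end in $G_1$. Thus:

> (∗) A vertex marked in Step 1 has at most one child in $T_1$ that is not attached to it by a bridge of $G_1$.

**Step 3: restore some edges.** Mark the vertices afresh with probability $1/2$. Let $G_2$ consist of $T_1$ and all edges of $G_1$ whose two ends are now unmarked.

Suppose that Step 1 succeeded, and take a $w$–$s$ path $P$ in $G_1-Z$. It cannot enter a subtree of $T_1$ that hangs from a vertex of $Z$ by a bridge of $G_1$. By (∗), it meets at most $z+1$ components of $T_1-Z$. So at most $z$ edges of $P$ suffice to connect these components.

Say that Step 3 succeeds if all of $Z$ is marked again and the ends of these edges are unmarked. This has conditional probability at least $2^{-3z}$. Then $G_2-Z$ contains a $w$–$s$ path $P'$. Moreover, each vertex of $Z$ has only its $T_1$-edges in $G_2$. By (∗), at most two of them are not bridges of $G_2$.

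**Step 4: sample a path.** Start with the $w$–$s$ path of $T_1$. Add to it, modulo 2, each fundamental cycle of $G_2$ independently with probability $1/2$. The result $J$ is uniform among the edge sets of $G_2$ whose odd-degree vertices are exactly $w$ and $s$. Return any $w$–$s$ path $Q$ in $J$.

Suppose that Steps 1 and 3 succeeded. The sets $J$ and $J\triangle P'$ have the same edges at $Z$. The latter has all degrees even, so it contains no bridge. At a vertex of $Z$, it therefore contains either no edge or both non-bridge edges.

Hence the condition that $J$ has no edge at $Z$ is a system of at most $z$ affine equations in the random bits. The system is solvable, since $J=P'$ satisfies it. So it holds with probability at least $2^{-z}$. Multiplying the three probabilities gives $2^{-7z}$.

**Derandomization.** In each random step, given that the earlier steps succeeded, success is a solvable system of at most $3z$ affine equations over $\mathbb F_2$. Naor and Naor [14] construct, in time polynomial in $n/\xi$, a multiset of $n$-bit strings on which every nonempty parity has bias at most $\xi$. By Fourier expansion, $d$ independent affine equations hold on at least a fraction $2^{-d}-\xi$ of it. Take $\xi=2^{-3z-1}$, use one such multiset for each random step, and try all combinations. ∎

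**Remark.** Exponential decay is necessary. In a chain of $z$ four-cycles joined at opposite vertices, each path avoids just one of the $2^z$ sets that block one side of every cycle. For directed graphs, no positive bound depending only on $z$ exists. In a ladder of Lemma 3.3, each crossing avoids just one of the $n$ non-separating sets $\{a_x,b_x\}$.

The theorem also gives the disjoint paths algorithm mentioned in Section 2. Take $z=\ell+1$, let the unrestricted path range over the family, and find the other path by breadth-first search in the remaining graph.

### 4.3 Efficient Algorithms

Call a network *tractable* if either

- **(a)** its links are bidirectional, or
- **(b)** its nodes are identical and $S_s>0$.

We use two known algorithms, both deterministic with running time $2^{O(q)}N^{O(1)}$.

- Color coding [15] constructs a family of maps $V\to\{1,\dots,q\}$ such that every set of at most $q$ nodes is colored injectively by some map.
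- The algorithm of Fomin et al. [16] decides whether a directed graph has a simple path with at least $q$ vertices between two given vertices. Deleting links one at a time then finds such a path.

**Lemma 4.3.** *For each source $k$, one can compute a menu of $(|I|/\eta)^{O(1)}$ plans such that every plan $\pi$ with $E(\pi)\le W$ has a representative $\pi'$ in the menu with:*

1. *$E(\pi')\le(1+4\kappa\eta)E(\pi)+\eta W/K$;*
2. *$L(\pi')\le L(\pi)$;*
3. *either $\pi'$ is light, or both plans cache at the same node and $\pi'$ stores at most $1/(1+\eta)$ times as much as $\pi$.*

*The running time is $(|I|/\eta)^{O(1)}$ on tractable networks and $N^{O(H)}|I|^{O(1)}$ on all networks.*

*Proof.* **Discretization.** Apply parts 1 and 2 of Lemma 3.1 to $\pi$. Every volume $x_i$ with $i\ge0$ shrinks by a factor of at least $1+\eta$, and the energy is at most $(1+\kappa\eta)^2E(\pi)\le2W$.

If the route has at most $H$ links, the result is a short head. Otherwise keep its first $H$ links and drop any cache. The new volumes satisfy $x_H/x_0\le(1+\eta)^2\alpha_H\le\sigma$, so the result is a long head. In either case call it $\hat\pi$. Its latency is at most $L(\pi)/(1+\eta)$, except possibly when it is long and $S_s>0$.

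By Lemma 3.1(3) with $U=2W$, only the first $O(2^H\eta^{-1}\log M)$ grid points can occur in $\hat\pi$. There are polynomially many, each of polynomial bit length. We restrict all heads to these volumes.

Define the *charge* of a head by rounding each of its at most $H+2$ energy terms up to a multiple of $\eta W/(2K(H+2))$ and summing. We need only charges up to $3W$. The *type* of a head records whether it is short or long, together with its cache node and stored volume, if any. There are polynomially many types and charges.

**The menu.** For each type and charge that occur, keep one head of least latency, and complete it if it is long. When $S_s>0$, any long head of the given charge may be kept.

Let $\pi'$ be the plan kept for the type and charge of $\hat\pi$. By Lemma 4.1,

$$E(\pi')\le(1+\eta)\Big((1+\kappa\eta)^2E(\pi)+\frac{\eta W}{2K}\Big).$$

This gives property 1, since $\kappa\eta\le0.1$. Properties 2 and 3 follow from the choice of the head and Lemma 4.1.

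**General networks.** Enumerate the at most $N^{H+1}$ paths from $k$ with at most $H$ links. Test each candidate for a long head for a continuation by graph search.

On a fixed path, minimize latency by dynamic programming. The state is the position, current volume, charge so far, and caching status. The status is "never", "later", or the chosen cache node and volume. A link contributes latency unless the status is "later". We also fix $x_0$ in advance, in order to test $x_H\le\sigma x_0$.

**Tractable networks.** Replace the enumeration by color coding with $H+1$ colors. Add the current node and the set of used colors to the state. This optimizes over all simple paths with at most $H$ links in polynomial time, and so handles short heads. Long heads also need a continuation.

In case (a), fix the endpoint $w=v_H$. Compute the family of Theorem 4.2 with $z=H$ in the underlying undirected component of $s$. For each path $Q$ in the family, search for heads that end at $w$ and avoid $Q\setminus\{w\}$. Every head found can be continued along $Q$. Conversely, for any long head ending at $w$, the set $Z=\{v_0,\dots,v_{H-1}\}$ does not separate $w$ from $s$. Some $Q$ avoids $Z$, so this head is among those searched.

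In case (b), the charge of a long head depends only on its volumes, and its completion has latency zero. Use [16] to find one route with more than $H$ links, and run the dynamic program on its first $H$ links. If no such route exists, there are no long heads. ∎

**Theorem 4.4.** *Consider a feasible instance satisfying (A1) and (A2) that has no storage or has one source. For $\varepsilon\in(0,1/2]$, a deterministic algorithm finds a solution that respects all capacities, uses energy at most $(1+\varepsilon)W$, and has latency at most $L^*$.*

*Its running time is polynomial in $|I|$ and $1/\varepsilon$ on tractable networks. On all networks it is $N^{O(\log\log\Delta+\log(1/\varepsilon))}|I|^{O(1)}$.*

*Proof.* Compute the menus with $\eta=1/\lceil10\kappa/\varepsilon\rceil$. Discard plans that do not fit their cache, and round energies up to multiples of $\eta W/K$. By knapsack dynamic programming, choose one plan per source to minimize total latency, subject to rounded energy at most $(1+6\kappa\eta)W$.

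By Lemma 4.3, the representatives of an optimal solution are an admissible choice with latency at most $L^*$. Capacities hold because no two sources share a cache. ∎

### 4.4 Rounding

When sources compete for storage, we select from the menus by a linear program.

**Theorem 4.5.** *Fix $\varepsilon\in(0,1/2]$. On every feasible instance satisfying (A1) and (A2), a randomized algorithm finds a solution that always respects all capacities, always uses energy at most $(1+\varepsilon)W$, and has expected gain at least $(1-1/e-\varepsilon)\Gamma^*$.*

*Its running time is polynomial on tractable networks and $N^{O(\log\log\Delta)}|I|^{O(1)}$ on all networks.*

*Proof.* By Theorem 4.4 we may assume $S_s>0$. Compute the menus with $\eta=1/\lceil16\kappa/\varepsilon\rceil$.

**Default plans.** Let $m_k$ be the least energy in the menu of $k$. Among its light plans of energy at most $(1+4\kappa\eta)m_k+\eta W/K$, choose a *default* $d_k$ of least latency. The representative of the least-energy plan fixed in Section 3.3 is a candidate. So $d_k$ exists and $L(d_k)\le L_k^u$.

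Give each plan $\pi$ in this menu the *profit* $\max\{0,L(d_k)-L(\pi)\}$. Its *price* is $E(\pi)-m_k$, rounded up to a multiple of $\eta W/K$.

**Bins.** Each node with $S_v>0$ is a bin of capacity $(1-\eta/4)S_v$. It accepts the non-light plans that cache at $v$, with stored volumes rounded up to multiples of $\eta S_v/(4K)$. Each source also has a private bin, which accepts its light plans with size zero.

A *configuration* is a set of plans that fits in a bin, with at most one plan per source. The space withheld at the sink accommodates all light plans.

The representatives of an optimal solution form configurations, because $1/(1+\eta)+\eta/4\le1-\eta/4$. Their total profit is at least $\sum_kL(d_k)-L^*$. Their total price is at most

$$B=(1+6\kappa\eta)W-\sum_km_k.$$

In particular, $0\le B\le2W$ and $\sum_km_k\le2W$.

At most $2/\eta^3$ of these configurations have price above $\eta^3W$. Guess their bins and prices, and call those bins *heavy*. There are polynomially many guesses. Allow a heavy bin only configurations of at most its guessed price, and allow every other bin only configurations of price at most $\eta^3W$. Let $B'$ be $B$ minus the guessed prices, and discard the guess if $B'<0$.

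**Linear program.** Choose a probability distribution over the allowed configurations of each bin, including the empty one. Maximize the expected total profit subject to two conditions:

- the expected number of plans of each source is at most one;
- the expected total price in the non-heavy bins is at most $B'$.

Separation for the dual is a multiple-choice knapsack problem for each bin. Its two weights, size and price, are polynomially bounded integers in the chosen units. So dynamic programming and the ellipsoid method solve the program exactly. Keep the guess with the largest value $P$. Then $P\ge\sum_kL(d_k)-L^*$.

**Sampling.** Sample the configurations independently. Each source takes its most profitable sampled plan, or its default if none has positive profit. If the sampled price in the non-heavy bins exceeds $B'+\eta W$, call this an *overrun* and return all the defaults instead.

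Capacities always hold. The energy is always at most

$$(1+4\kappa\eta)\sum_km_k+B+2\eta W\le(1+16\kappa\eta)W\le(1+\varepsilon)W.$$

To bound the profit, first ignore overruns. For a source and a threshold $\tau\ge0$, let $\mu\le1$ be the expected number of its sampled plans with profit above $\tau$. At least one appears with probability at least $1-e^{-\mu}\ge(1-1/e)\mu$. Integrating over $\tau$ and summing over sources gives expected profit at least $(1-1/e)P$.

Now condition on the configuration of any one bin. The total price in the other non-heavy bins has mean at most $B'$ and variance at most $\eta^3WB'\le2\eta^3W^2$. An overrun requires it to exceed its mean by at least $\eta W/2$. By Chebyshev's inequality, this has probability at most $8\eta$. The realized profit is at most the sum of the profits of the sampled configurations. So overruns cost at most $8\eta P\le\varepsilon P$ in expectation.

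The expected gain is therefore at least

$$\sum_k\big(L_k^u-L(d_k)\big)+(1-1/e-\varepsilon)P\ \ge\ (1-1/e-\varepsilon)\Gamma^*,$$

since the first sum is nonnegative. ∎

## 5 Performance Evaluation

We report no simulations, but the effect of routing can be checked by hand. Take the node costs of [1], $(r,t,c)=(50,200,80)$ nJ, with $y_k=R_k=1$ and no storage.

A gateway reaches the sink over a link of latency $10^4$. The source reaches the gateway either directly or through two relays, over links of latency 1. Let $W=750$ nJ, the cost of the shortest route without compression.

On the shortest route, the arithmetic–geometric mean inequality gives

$$750\ge80\Big(\frac1{x_0}+\frac{x_0^2}{x_1}\Big)-30\ge240\,(4x_1)^{-1/3}-30.$$

Thus $x_1>1/138$, and every feasible plan on this route has latency above 72.

On the detour, use the volumes $2^{-2},2^{-5},2^{-10},2^{-20},2^{-20}$. The energy is below 659 nJ and the latency is below 0.3. Two extra hops reduce latency by a factor above 240. The size of this factor reflects the unlimited compression that the model permits.

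## 6 Conclusion

We asked whether the route can be optimized together with compression and caching. Under (A1) and (A2), and with slightly more energy, it can be optimized in polynomial time when links are bidirectional, or when nodes are identical and the sink has storage. In general directed networks the problem is W[1]-hard even without caches, although an exponent of $O(\log\log\Delta)$ suffices.

Two quantitative questions remain. One is the gap between this exponent and the $\sqrt{\log\log\Delta}$ in Theorem 3.4. The other is the best constant in Theorem 4.2, which lies between 1 and 7.
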